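# Predicate Invention as Bias Shift Operation under Changing Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stahl (1995) proved that predicate invention cannot rescue a failed learning task in function-free Horn logic, provided that the background knowledge is fixed. We let the background knowledge range over an arbitrary class of finite structures, each described by its true and false atoms, and determine when her theorem survives.

For relations of arity at most two, together with arbitrary unary attributes, predicate invention is useless if and only if the class is well-quasi-ordered with labels. Over every other such class it is useful, and the bias shift problem is undecidable. For hereditary classes of graphs, the criterion for uselessness holds without attributes. The proof shows that two kinds of induced chains are the only obstructions to labelled well-quasi-ordering of graphs.

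**Keywords:** Inductive Logic Programming, Bias Shift, Predicate Invention, Well-Quasi-Order.

## 1. Introduction

When a system for *Inductive Logic Programming (ILP)* finds no hypothesis that fits its examples, it may enlarge its vocabulary by *predicate invention (PI)*. The main theorem of Stahl (1995, Theorem 4) says that this never helps in function-free Horn logic. That theorem concerns a single body of background knowledge. Stahl observes that it fails when a definition of *male_ancestor* has to work for all family trees, but she does not locate the boundary between the two situations.

We locate this boundary for all classes of structures with unary and binary relations, when false atoms are recorded in the background along with true ones. The uselessness theorem extends to a class, under every choice of unary attributes, exactly if the class is well-quasi-ordered with labels. No assumption of sparsity, bounded width or effective presentation is needed.

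Sufficiency follows from a standard finite basis argument. A related special case is the boundedness of Datalog on linear orders (Grohe & Schwandtner, 2009). The difficulty lies in necessity. An infinite antichain of structures can be highly irregular, and from it we must obtain one finite program whose new predicates cannot be eliminated.

The closest results come from graph theory. Dumas and Lopez (2026) show that a hereditary graph class *of bounded clique-width* which is not well-quasi-ordered with labels defines long paths by an existential formula with labels. This would give necessity, with attributes, for those classes. Duron, Mählmann and Toruńczyk (2026) prove that labelled well-quasi-ordering implies bounded clique-width. One step of their proof appeals to well-quasi-ordering abstractly and supplies no program. They leave open a characterization by forbidden induced subgraphs, and Brignall (2026) shows that the patterns they exclude do not suffice. We replace that step, identify the missing obstruction, and so remove the width assumption. For hereditary graph classes we also remove the attributes.

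Section 2 fixes the setting and states the result. Sections 3 and 4 treat the usefulness and the uselessness of PI, and section 5 treats the bias shift problem. Section 6 combines these parts, and section 7 states what remains unsettled.

## 2. Definitions

Programs are finite sets of function-free definite clauses.¹ We write $l(P,F)$ for the language of programs with predicates from the finite set $P$ and constants from the finite set $F$. Background facts and examples may draw on an infinite supply of constants.

A *world* $A$ is a finite structure whose elements are constants, over a finite vocabulary of relations of positive arity. Its background knowledge $B(A)$ consists of the following facts about its elements:

- $dom(a)$ for each $a$, and $\mathit{diff}(a,b)$ for $a\ne b$;
- $p(\bar a)$ if the relation $p$ holds of $\bar a$, and $\overline p(\bar a)$ if it does not.

Here $\overline p$ is an ordinary predicate, so we stay within Horn logic. A *domain* $\mathcal K$ is an isomorphism-closed class of worlds over one vocabulary. It is *hereditary* if it is closed under induced substructures. The domain $\mathcal K^m$ consists of all expansions of worlds in $\mathcal K$ by $m$ further unary relations, called *attributes* or *labels*. Graphs are simple and undirected.

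A *learning problem over* $\mathcal K$ is a quadruple $(E^\oplus,E^\ominus,B,L)$, where $B$ is a program and $L=l(P,F)$. An example is a pair $(A,e)$ with $A\in\mathcal K$ and $e$ a ground atom. The set $P$ contains all predicates occurring in $B$, in the sets $B(A)$, and in the examples. A program $H$ is a *solution* if

$$B\cup B(A)\cup H\models e$$

holds for every positive example and for no negative one. As in identification in the limit, the example sets may be infinite. Fixed background knowledge is the case where $\mathcal K$ contains only the empty world.

**Definition.** PI is *useless over* $\mathcal K$ if every learning problem over $\mathcal K$ with a solution in some $l(P',F)$, $P'\supseteq P$, has a solution in $l(P,F)$. Otherwise it is *useful*.

For questions of decidability, the examples need a finite description. A program $H'\in l(P',F)$ *generates* the following problem. We put $B=\emptyset$, and for every $A\in\mathcal K$ and every ground $P$-atom $e$, the pair $(A,e)$ is positive if $B(A)\cup H'\models e$ and negative otherwise. The *bias shift problem over* $\mathcal K$ asks, given $H'$, $P$ and $F$, whether the generated problem has a solution in $l(P,F)$.

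A quasi-order is a *well-quasi-order (wqo)* if every infinite sequence has terms $x_i\preceq x_j$ with $i<j$. An *embedding* is an injection that preserves all relations and their complements.

**Definition.** $\mathcal K$ is *labelled wqo* if embeddability is a wqo on $\mathcal K^m$ for every $m$.

**THEOREM 1** *For a domain $\mathcal K$ with relations of arity at most two, the following are equivalent.*

*(a) PI is useless over $\mathcal K^m$ for every $m$.*

*(b) The bias shift problem over $\mathcal K^m$ is decidable for every $m$.*

*(c) $\mathcal K$ is labelled wqo.*

*If $\mathcal K$ is a hereditary class of graphs, they are also equivalent to:*

*(d) PI is useless over $\mathcal K$.*

*For arbitrary arities, (c) implies (a) and (b). These three conditions are again equivalent if $\mathcal K$ is closed under deleting tuples from relations.*

We allow existential formulas in clause bodies as abbreviations. To expand one into clauses, put its quantifier-free part in disjunctive normal form, replace negated atoms by $\overline p$ and $\mathit{diff}$, guard all its variables by $dom$, and remove equalities by unification.

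## 3. Usefulness of PI under Changing Background Knowledge

### 3.1. Two Kinds of Chains

In a graph, $adj(u,v)\in\{0,1\}$ indicates adjacency. A vertex *splits* a pair of other vertices if it is adjacent to exactly one of them.

**Definition.** A *pair chain* is a sequence of disjoint two-element vertex sets $Q_1,\dots,Q_r$ such that both vertices of $Q_{j+1}$ split $Q_j$, and no vertex of $Q_i$ splits $Q_j$ when $|i-j|\ge2$.

Given a vertex set $D$, let the *colour* $c(v)$ be the set of neighbours of $v$ in $D$. A *letter chain over* $D$ is a sequence of distinct vertices $v_1,\dots,v_r$ outside $D$ for which some $\{0,1\}$-valued function $f$ satisfies, for all $i<j$,

$$adj(v_i,v_j)\ne f(c(v_i),c(v_j))\iff j=i+1. \tag{1}$$

A graph class *has long chains* if it contains pair chains of unbounded length or, for some fixed $s$, letter chains of unbounded length over sets of at most $s$ vertices.

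The function $f$ need not be symmetric. A letter chain is thus a letter graph (Petkovšek, 2002) in which the adjacency of consecutive vertices has been reversed.

**Example:** An induced path is a letter chain over the empty set, with $f=0$. Two disjoint induced paths of equal length, with no edges between them, form a pair chain. □

### 3.2. Hereditary Graph Domains

Let $P$ consist of the background predicates and a nullary target $goal$. A *test program* is one whose clause heads use only $goal$ and new predicates. It *accepts* $A$ if it derives $goal$ from $B(A)$.

**LEMMA 1** *Suppose the problem generated over $\mathcal K$ by a test program $H'$ has a solution without new predicates. Then there is an $n$ such that every accepted $A\in\mathcal K$ has a set $U$ of at most $n$ elements with this property: $H'$ accepts every $A'\in\mathcal K$ that contains $U$ and agrees with $A$ on $U$.*

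**Proof:** Let $H$ be the solution. Because of the negative examples, $H$ derives no background atoms outside $B(A)$. A shortest derivation of $goal$ therefore ends with a ground instance of a clause of $H$ whose body lies in $B(A)$. Let $U$ be the set of constants in that body. Its size is bounded in terms of $H$. The body also lies in $B(A')$, so $H$ accepts $A'$, and hence so does $H'$. ■

**THEOREM 2** *PI is useful over every hereditary graph domain with long chains. One new predicate of arity at most four witnesses this.*

**Proof:** We first find a quantifier-free formula $\varphi(\bar x,\bar y)$ on $k$-tuples, $k\le4$, and fixed tuples $\bar s,\bar t$ of constants, such that the directed $\varphi$-distance from $\bar s$ to $\bar t$ takes arbitrarily large finite values in the domain.

For a pair chain, use the graph it induces. Let $\varphi$ lead from $(x,y,x',y')$ to $(x',y',x'',y'')$ when these six vertices are distinct and both $x''$ and $y''$ split $\{x',y'\}$. From a tuple listing $Q_{j-1},Q_j$, the available pairs $(x'',y'')$ are exactly the orderings of $Q_{j+1}$. Rename vertices so that $\bar s$ lists $Q_1,Q_2$ and $\bar t$ lists $Q_{r-1},Q_r$. The distance is $r-2$.

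For letter chains, renaming and the pigeonhole principle let us fix $D$ and $f$, and make the two ends fixed constants. Use the graph induced by the chain and $D$. Let $\varphi(u,v)$ say that $u,v$ are distinct, lie outside $D$, and satisfy $adj(u,v)\ne f(c(u),c(v))$. By (1), the distance between the ends is $r-1$.

In both cases consider the test program

$$
\begin{aligned}
reach(\bar s)&\leftarrow\\
reach(\bar y)&\leftarrow reach(\bar x),\ \varphi(\bar x,\bar y)\\
goal&\leftarrow reach(\bar t),
\end{aligned}\tag{2}
$$

and let $F$ be its set of constants. It solves the problem it generates. Suppose there is also a solution without $reach$. Apply lemma 1, taking for $A'$ the subgraph induced by $U$. Every accepted graph then has a walk from $\bar s$ to $\bar t$ within $U^k$, so the distance is at most $n^k$. This is a contradiction. ■

## 4. Uselessness of PI under Changing Background Knowledge

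### 4.1. Well-Quasi-Ordered Domains

The next theorem holds for all arities. Taking the domain that contains only the empty world gives Stahl's theorem.

**THEOREM 3** *Let $\mathcal K$ be labelled wqo, let $B$ be a program over the predicates $P$, and let $H'\in l(P',F)$. There is an $H\in l(P,F)$ with $H'\models H$ such that, for every $A\in\mathcal K$, the programs $B\cup B(A)\cup H$ and $B\cup B(A)\cup H'$ entail the same ground $P$-atoms. In particular, PI is useless over $\mathcal K$.*

**Proof:** Let $\mathcal U$ be the set of all definite clauses over $P$ and $F$ that follow from $H'$. Let $M$ be the least Herbrand model of $B\cup B(A)\cup\mathcal U$.

If $M\cup H'$ entails a ground $P$-atom $e$, then finitely many atoms of $M$ suffice. Form the clause with these atoms as body and $e$ as head, and replace the constants outside $F$ by distinct variables. This clause belongs to $\mathcal U$, so $e\in M$. Hence the least model of $M\cup H'$ has $P$-part $M$, and it satisfies $B\cup B(A)$. Thus $\mathcal U$ has the required property, except that it may be infinite.

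Suppose no finite subset has this property. We can then choose finite sets $H_1\subseteq H_2\subseteq\dots\subseteq\mathcal U$ and pairs $(A_i,e_i)$ such that $e_i$ follows from $B\cup B(A_i)\cup H_{i+1}$, but not from $B\cup B(A_i)\cup H_i$.

Let $\bar z_i$ list the constants of $F$ and $B$, followed by the arguments of $e_i$. Pass to a subsequence on which the predicate of $e_i$, the equalities within $\bar z_i$, and the positions of $\bar z_i$ lying in $A_i$ are constant. Mark the entry at each such position with its own attribute.

For some $i<j$, the marked $A_i$ embeds in the marked $A_j$. Extend the embedding to a map on all constants that sends $\bar z_i$ to $\bar z_j$. This map fixes the constants of $B$ and $H_{i+1}$, sends $B(A_i)$ into $B(A_j)$, and sends $e_i$ to $e_j$. Applied to a ground derivation, it shows that $e_j$ follows from $B\cup B(A_j)\cup H_{i+1}$. Since $H_{i+1}\subseteq H_j$, this is a contradiction. ■

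The program $H$ does not depend on the examples, and it makes the same predictions as $H'$ on any test set.

The rest of this section proves that theorems 2 and 3 leave no gap: a graph class without long chains is labelled wqo.

### 4.2. Cuts and Decompositions

Let $G$ be a graph on $V$. For disjoint $X,Y\subseteq V$, let $rk(X,Y)$ be the rank over $\mathbb F_2$ of the adjacency matrix with rows $X$ and columns $Y$. Put $\rho(X)=rk(X,V\setminus X)$. A set $Z$ *separates* $(X,Y)$ if $X\subseteq Z\subseteq V\setminus Y$. Define

$$\kappa_G(X,Y)=\min\{\rho(Z)\mid Z\text{ separates }(X,Y)\}.$$

We have $rk(X,Y)\le\kappa_G(X,Y)\le|X|$. Passing to an induced subgraph $G[U]$ with $U\supseteq X\cup Y$ cannot increase $\kappa$.

A *decomposition* of $G$ is a rooted tree of nonempty vertex sets, called *pieces*. Its root is $V$, its leaves are singletons, and every other piece is the disjoint union of its two children. The *rank-width* of $G$ is the least $K$ for which some decomposition has $\rho(X)\le K$ for all pieces $X$.

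An $(m,r)$-*pattern* is a graph on $\{1,\dots,m\}\times\{1,\dots,r\}$, divided into layers by the second coordinate, with the following properties. Each layer is a clique or an independent set. Two nonconsecutive layers have all edges or no edges between them. For each $j<r$ there is a relation ${\sim}\in\{=,\ne,<,\le,>,\ge\}$ such that $(i,j)$ and $(i',j+1)$ are adjacent exactly if $i\sim i'$. A class is *pattern-free* if, for some $m,r$, none of its graphs has an induced $(m,r)$-pattern.

We use four known results.

**(R1)** (Duron et al., 2026, Lemma 5.1). For every pattern-free class there are a number $k$ and a function $h$ with this property. If $G$ is in the class and $W\subseteq V$ has size at least $h(m)$, then $V$ has a partition $V_1,\dots,V_m$, with each part meeting $W$, such that
$$rk(V_1\cup\dots\cup V_{i-1},\ V_{i+1}\cup\dots\cup V_m)\le k\quad\text{for all } i.$$

**(R2)** (Oum & Seymour, 2006). A graph of rank-width greater than $w$ has a set $W$ of $w$ vertices such that $\kappa_G(X,Y)\ge\min(|X|,|Y|)$ for all disjoint $X,Y\subseteq W$.

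**(R3)** (Geelen, Gerards & Whittle, 2002, the linked decomposition theorem, applied to the symmetric submodular function $\rho$). A nonempty graph of rank-width at most $K$ has a decomposition with $\rho\le K$ in which all pieces $Y\subseteq X$ satisfy
$$\kappa_G(Y,V\setminus X)=\min\{\rho(Z)\mid Z\text{ a piece},\ Y\subseteq Z\subseteq X\}.$$

**(R4)** (Geelen et al., 2002, the Lemma on Trees, which goes back to Robertson and Seymour). Let the nodes of countably many finite rooted trees carry weights from a finite set of integers, and a quasi-order $\preceq$ with no infinite strictly descending sequence. Suppose $Y\preceq X$ whenever $X$ is an ancestor of $Y$ of the same weight and no node between them has smaller weight. If $\preceq$ is not a wqo, then there is an infinite antichain whose set of children is wqo.

### 4.3. Graphs without Long Chains

We first show that, when letter chains are short, connectivity is witnessed by few vertices. The paths in the proof are the blocking sequences of Bouchet, Cunningham and Geelen (1998), which Oum (2008a) used for $\rho$. The point here is that their interiors are letter chains.

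**LEMMA 2** *For every graph class without long chains there is a function $\ell$ with this property. If $G$ is in the class and $X,Y$ are disjoint with $|X\cup Y|\le s$, then some $U\supseteq X\cup Y$ of size at most $\ell(s)$ satisfies $\kappa_{G[U]}(X,Y)=\kappa_G(X,Y)$.*

**Proof:** Let $r(s)$ bound the length of letter chains over sets of at most $s$ vertices. Put $\ell_0(s)=s$ and $\ell_d(s)=(r(s)+3)\,\ell_{d-1}(s+2)$. We prove the following by induction on $d$, for all $s$:

> If $\kappa_G(X,Y)\ge k$ and $rk(X,Y)\ge k-d$, then $\kappa_{G[U]}(X,Y)\ge k$ for some $U\supseteq X\cup Y$ of size at most $\ell_d(s)$.

Since $\kappa_G(X,Y)\le s$, the lemma follows with $\ell(s)=\ell_s(s)$.

Let $t=rk(X,Y)$. If $t\ge k$, take $U=X\cup Y$. Assume $t<k$, and write $X+u$ for $X\cup\{u\}$. Among the vertices outside $X\cup Y$:

- call $v$ a *source* if $rk(X,Y+v)>t$;
- call $u$ a *sink* if $rk(X+u,Y)>t$;
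- for $u\ne v$, draw an arc from $u$ to $v$ if $rk(X+u,Y+v)>t$.

Suppose no sink is reachable from a source, where paths may consist of a single vertex. Let $Z$ consist of $X$ and all vertices reachable from sources. Then $rk(X+u,Y+v)=t$ for all $u\in Z$ and $v\notin Z$. Fix a nonsingular $t\times t$ submatrix within $X\times Y$. All minors bordering it in $Z\times(V\setminus Z)$ vanish, so $\rho(Z)=t<k$. This contradicts $\kappa_G(X,Y)\ge k$.

Take a shortest path $v_1,\dots,v_n$ from a source to a sink. Its interior vertices are neither sources nor sinks. Let $M$ be the matrix of $X\times Y$, and let $u,v$ be distinct interior vertices. The row of $u$ on $Y$ has the form $\alpha^TM$, and the column of $v$ on $X$ has the form $M\gamma$. There is an arc from $u$ to $v$ exactly if $adj(u,v)\ne\alpha^TM\gamma$. The value $\alpha^TM\gamma$ depends only on that row and that column, hence only on the colours of $u,v$ over $X\cup Y$. A shortest path has no forward shortcuts, so its interior satisfies (1). Therefore $n\le r(s)+2$.

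Every set separating $(X,Y)$ separates at least one of the $n+1$ pairs

$$(X,Y+v_1),\qquad (X+v_i,Y+v_{i+1})\quad(1\le i<n),\qquad (X+v_n,Y).$$

Each pair has at most $s+2$ vertices, rank greater than $t$, and $\kappa_G\ge k$. The induction hypothesis gives a witness set for each. Let $U$ be their union, so $|U|\le\ell_d(s)$. A set separating $(X,Y)$ in $G[U]$ separates one of the pairs, and its cut has rank at least $k$ already inside the witness for that pair. ■

The next argument is that of Duron et al. (2026, Theorem 5.3), with lemma 2 in place of their appeal to well-quasi-ordering.

**LEMMA 3** *A graph class without long chains has bounded rank-width.*

**Proof:** Every $(2r,r)$-pattern contains a pair chain of length $r$. Choose rows $1$ and $2r$ in the first layer. In passing to the next layer, keep both rows if the relation is $=$ or $\ne$, and otherwise move both one step inwards. The rows remain distinct, and both new vertices split the preceding pair. No vertex splits a pair in a layer at distance two or more. Our class is therefore pattern-free.

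Take $k,h$ from (R1). Put $s=k+1$ and $m=2s+\ell(2s)+1$. Suppose a graph $G$ in the class has rank-width greater than $h(m)$. Take $W$ from (R2) and its partition from (R1). Form $X$ by choosing a vertex of $W$ in each of the first $s$ parts, and form $Y$ likewise in the last $s$ parts.

Then $\kappa_G(X,Y)\ge s$. By lemma 2, this remains true in some $G[U]$ with $|U|\le\ell(2s)$. One of the middle parts $V_i$ misses $U$. The set $U\cap(V_1\cup\dots\cup V_{i-1})$ then separates $(X,Y)$ in $G[U]$ with rank at most $k<s$, a contradiction. ■

We now follow the linked decomposition method of Geelen et al. (2002), which Oum (2008b) applied to vertex-minors. A second use of lemma 2 makes it work for induced subgraphs.

**THEOREM 4** *A graph class without long chains is labelled wqo.*

**Proof:** Let $K$ bound the rank-width. Consider an infinite sequence of graphs from the class, labelled from a finite set. We may assume they are nonempty. Decompose each as in (R3).

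*Codes.* For a piece $X$, let $\mathcal N_X\subseteq\mathbb F_2^X$ be the column space of the matrix of $X\times(V\setminus X)$. A *code* for $X$ is a map $\beta_X:X\to\mathbb F_2^{\rho(X)}$ whose coordinates form a basis of $\mathcal N_X$. For $Y\subseteq X$, restriction maps $\mathcal N_X$ into $\mathcal N_Y$, with image of dimension $rk(Y,V\setminus X)$.

For a piece $Y\ne V$, let $Y^*$ be its nearest proper ancestor with $\rho(Y^*)\le\rho(Y)$. It exists because $\rho(V)=0$. From the root downwards, choose codes and numbers $b(Y)$ as follows.

1. If $Y=V$ or $\rho(Y^*)<\rho(Y)$, choose any code and put $b(Y)=0$.
2. If $\rho(Y^*)=\rho(Y)=rk(Y,V\setminus Y^*)$, the restriction of $\beta_{Y^*}$ is a code for $Y$. Choose it and put $b(Y)=b(Y^*)$.
3. If $\rho(Y^*)=\rho(Y)>rk(Y,V\setminus Y^*)$, call $Y$ a *break*. Choose any code and put $b(Y)=b(Y^*)+1$.

*There are few breaks.* We claim that $b(Y)\le\ell(2K)$. Let $k=\rho(Y)$. Starting from $Y_0=Y$, form $Y_{i+1}=Y_i^*$ as long as this is defined and $\rho$ stays equal to $k$, ending at $Y_n$. Then $b(Y)$ is the number of breaks among $Y_0,\dots,Y_{n-1}$. All pieces between $Y_0$ and $Y_n$ have $\rho\ge k$, so (R3) gives $\kappa_G(Y_0,V\setminus Y_n)=k$.

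Choose $S\subseteq Y_0$ indexing a row basis of $Y_0\times(V\setminus Y_0)$, and $T\subseteq V\setminus Y_n$ indexing a column basis of $Y_n\times(V\setminus Y_n)$. Both sets have size $k$.

Let $Z$ separate $(S,T)$, and put $Z'=Y_0\cup(Z\cap Y_n)$. Then $\rho(Z')\ge k$. In the matrix of $Z'\times(V\setminus Z')$, we can delete the rows in $Y_0\setminus S$ and the columns in $V\setminus(Y_n\cup T)$ without changing the rank. What remains is a submatrix of $Z\times(V\setminus Z)$. Thus $\kappa_G(S,T)\ge k$.

Lemma 2 gives a witness $U$ for this, of size at most $\ell(2K)$. Suppose $Y_i$ is a break and $U$ misses $Y_{i+1}\setminus Y_i$. Then $U\cap Y_i$ separates $(S,T)$ in $G[U]$ with rank at most $rk(Y_i,V\setminus Y_{i+1})<k$, which is impossible. The sets $Y_{i+1}\setminus Y_i$ are disjoint, so the claim follows.

*The order on pieces.* Write $X\preceq X'$ if $\rho(X)=\rho(X')$ and the graph induced by $X$ embeds in the graph induced by $X'$, preserving labels and codes. A strict decrease lowers the number of vertices, so there is no infinite strictly descending sequence.

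Give $X$ the weight $(\ell(2K)+1)\rho(X)+b(X)$. These weights are bounded. Suppose $X$ is an ancestor of $Y$ of the same weight, with no smaller weight in between. Then $\rho(X)=\rho(Y)$, $b(X)=b(Y)$, and no intermediate piece has smaller $\rho$. Hence $X=Y_i$ for some $i$, and none of $Y_0,\dots,Y_{i-1}$ is a break. It follows that $\beta_Y$ is the restriction of $\beta_X$, so $Y\preceq X$. The hypotheses of (R4) hold.

*Excluding antichains.* Suppose $\preceq$ is not a wqo, and take the antichain from (R4). Only finitely many of its members are singletons. For each other member $X$, with children $X_1,X_2$, there are matrices $M,M_1,M_2$ such that

$$
\begin{aligned}
adj(u,v)&=\beta_{X_1}(u)^TM\,\beta_{X_2}(v)&&(u\in X_1,\ v\in X_2),\\
\beta_X(u)&=M_i\,\beta_{X_i}(u)&&(u\in X_i).
\end{aligned}
$$

Indeed, the matrix of $X_1\times X_2$ has its columns in $\mathcal N_{X_1}$ and its rows in $\mathcal N_{X_2}$, and $\mathcal N_X$ restricts into each $\mathcal N_{X_i}$.

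All dimensions are at most $K$, so infinitely many members have the same dimensions and matrices. Their children are wqo, and a product of two wqos is a wqo. Hence two distinct members $X,X'$ among them satisfy $X_1\preceq X_1'$ and $X_2\preceq X_2'$. By the displayed equations, the union of the two embeddings witnesses $X\preceq X'$, a contradiction.

Thus the pieces are wqo, and so are the roots. One labelled graph of the sequence therefore embeds in a later one. ■

## 5. Decidability of the Bias Shift Problem

Over a labelled wqo domain, theorem 3 shows that the bias shift problem always has a positive answer. In the remaining domains of theorem 1, we simulate counter machines.

### 5.1. Domains that Count

**Definition.** A domain *counts* if there is an existential formula $\psi(\bar x,\bar y)$ with the following property. For arbitrarily large $r$, some world contains distinct tuples $\bar u_1,\dots,\bar u_r$ such that $\psi(\bar u_i,\bar y)$ holds exactly if $i<r$ and $\bar y=\bar u_{i+1}$.

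The treatment of letter chains below is in the spirit of the extraction of paths from regular antichains by Dumas and Lopez (2026).

**LEMMA 4** *Suppose $\mathcal K$ is not labelled wqo, and either its relations have arity at most two or it is closed under deleting tuples. Then $\mathcal K^m$ counts for some $m$.*

**Proof:** First let $\mathcal K$ be a graph class. By theorem 4 it has long chains.

*Pair chains.* Order each pair. Label each chain vertex by its place in its pair and by the index of the pair modulo 3. Let $\psi((x,y),(x',y'))$ say that $x'$ is labelled first, $y'$ is labelled second, both have the residue following that of $x$, and both split $\{x,y\}$. From $Q_j$ this leads exactly to $Q_{j+1}$.

*Letter chains.* We may fix the colour set and $f$. Choose an inclusion-minimal colour set $C$ such that arbitrarily long segments of the chains use only colours from $C$. By minimality, there is a $g$ such that any $g$ consecutive vertices of such a segment use every colour of $C$. Take such a segment $v_1,\dots,v_n$, and label its vertices by colour and by index modulo $g+3$.

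Let $arc(u,v)$ say that both vertices are labelled, $v$ has the residue following that of $u$, and $adj(u,v)\ne f(c(u),c(v))$. By (1), $arc(v_i,v_{i+1})$ holds, and $arc(v_i,v_j)$ implies $j\le i+1$. Let $\psi(u,v)$ say that $arc(u,v)$ holds, together with one of the following:

- $f(c(u),c(v))=f(c(v),c(u))$;
- some labelled $w$ has $c(w)=c(u)$, satisfies $adj(w,v)=f(c(u),c(v))$, and reaches $u$ by at most $g$ arcs.

For $g<i<n$ we have $\psi(v_i,v_{i+1})$: take for $w$ a vertex of colour $c(v_i)$ among the $g$ predecessors of $v_i$.

Conversely, suppose $\psi(v_i,v_j)$ holds with $j\ne i+1$. The residues force $j\le i-g-2$. By (1) and the arc,

$$f(c(v_j),c(v_i))=adj(v_i,v_j)\ne f(c(v_i),c(v_j)),$$

so the first alternative fails. A witness $w=v_h$ for the second has $h\ge i-g\ge j+2$. Then (1) gives $adj(w,v_j)=f(c(v_j),c(v_i))$, so the second alternative fails too. Hence $\psi$ counts along $v_{g+1},\dots,v_n$.

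*Arity at most two.* Regard unary relations as sets of loops, and let the relations be $R_1,\dots,R_p$. Define a graph $G(A)$ on $A\times\{*,0,\dots,p\}$. Join $(a,*)$ to $(a,i)$ for $0\le i\le p$. For $i\ge1$, join $(a,0)$ to $(b,i)$ when $R_i(a,b)$ holds.

Label each vertex by its second coordinate and by the attributes of its first. A labelled embedding of $G(A)$ into $G(A')$ keeps the copies of an element together, because of the edges at $(a,*)$. It therefore induces a labelled embedding of $A$ into $A'$. So the graphs $G(A)$ are not labelled wqo, and by the preceding cases they count with suitable labels.

In a sufficiently large $A$, mark distinct elements $e_*,e_0,\dots,e_p$ by attributes. Represent the vertex $(a,i)$ by the pair $(a,e_i)$, and store its labels as attributes of $a$. The set of representing pairs, their adjacency, equality and labels are all quantifier-free definable. The counting formula thus translates into an existential formula over $A$ with attributes.

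*Closure under deleting tuples.* Let $I(A)$ be the bipartite graph joining each true atom of $A$ to the elements occurring in it.

Suppose first that the paths in these graphs have bounded length. Attributes preserve this property, since they only add leaves. We show that such a class is wqo by the argument of Ding (1992), using induction on the longest path, for all vocabularies at once. By Higman's lemma (1952), it suffices to treat connected $I(A)$.

Take a longest path. Number and remove the boundedly many elements that lie on it or occur in its atoms. Rewrite each true atom as an atom on its remaining arguments, with a predicate that records the old predicate and the numbers and positions of the removed arguments. Keep the number of removed elements and the atoms left without arguments as finite side information. Any two longest paths in a connected graph meet, so the new incidence graph has shorter paths. An embedding between reduced structures with equal side information extends to the originals. This completes the induction, and contradicts the assumption on $\mathcal K$.

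The graphs $I(A)$ therefore contain arbitrarily long paths. They exclude a fixed complete bipartite subgraph, because atoms have bounded degree. Such graphs also contain arbitrarily long induced paths (Galvin, Rival & Sands, 1982). Take one, delete all true atoms not on it, and label its successive elements modulo 3. Let $\psi(x,y)$ say that $y$ has the residue following that of $x$ and that they occur together in a true atom. This formula counts. ■

### 5.2. Undecidability

The reduction follows the approach to Datalog boundedness of Gaifman, Mairson, Sagiv and Vardi (1993), in which a halting computation makes long derivations redundant.

**THEOREM 5** *If $\mathcal K$ counts, then PI is useful over $\mathcal K^1$, and the bias shift problem over $\mathcal K^1$ is undecidable.*

**Proof:** Let $\psi$ count on $k$-tuples. By the pigeonhole principle and renaming, we may assume that $\bar u_1=\bar s$ and $\bar u_r=\bar t$ are fixed tuples of constants, for arbitrarily large $r$. Let $F$ be their set of constants. Call the extra attribute *active*. Define a new predicate $step(\bar x,\bar y)$ by $\psi$, with all free and quantified variables restricted to active elements.

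Let $\mathcal M$ be a deterministic two-counter machine, started in state $q_0$ with both counters zero. Its test program $H_{\mathcal M}$ contains the definition of $step$, the clauses (2) with $step$ in place of $\varphi$, and

$$\mathit{conf}_{q_0}(\bar s,\bar s,\bar s)\leftarrow\qquad\qquad goal\leftarrow \mathit{conf}_{halt}(\bar z,\bar x,\bar y).$$

The three tuples represent a clock and the two counters. An increment of the first counter, leading from state $q$ to $q'$, contributes

$$\mathit{conf}_{q'}(\bar z',\bar x',\bar y)\leftarrow \mathit{conf}_q(\bar z,\bar x,\bar y),\ step(\bar z,\bar z'),\ step(\bar x,\bar x').$$

A test that goes to $q'$ on zero, and otherwise decrements and goes to $q''$, contributes

$$
\begin{aligned}
\mathit{conf}_{q'}(\bar z',\bar s,\bar y)&\leftarrow \mathit{conf}_q(\bar z,\bar s,\bar y),\ step(\bar z,\bar z')\\
\mathit{conf}_{q''}(\bar z',\bar x',\bar y)&\leftarrow \mathit{conf}_q(\bar z,\bar x,\bar y),\ step(\bar z,\bar z'),\ reach(\bar x'),\ step(\bar x',\bar x).
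\end{aligned}
$$

The second counter is treated in the same way. We show that the generated problem has a solution without new predicates exactly if $\mathcal M$ halts.

Suppose $\mathcal M$ halts after $N$ steps. If a world has a $step$-walk of length $N$ from $\bar s$, the run can be traced along that walk, even if tuples repeat. This gives a proof of $goal$ whose size is bounded independently of the world. If there is no such walk, every proof of a $reach$-atom uses fewer than $N$ steps, and the clock limits every simulation to fewer than $N$ instructions. Proofs of $goal$ again have bounded size.

There is thus an $n$ such that acceptance always follows from at most $n$ background facts. Take all clauses over $F$ that follow from $H_{\mathcal M}$, have head $goal$, and have a body of at most $n$ background atoms. Up to renaming of variables there are finitely many, and they form a solution.

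Now suppose $\mathcal M$ does not halt. Take a counting world $A$ with all elements active. It is accepted through $reach(\bar t)$. The $reach$-atoms hold exactly of $\bar u_1,\dots,\bar u_r$. By induction, every derived $\mathit{conf}$-atom describes a configuration of the actual run, with $\bar u_{i+1}$ representing $i$. So no halting atom is derived.

If there is a solution without new predicates, take $n$ and $U$ from lemma 1, and deactivate all elements outside $U$. The resulting world is still accepted. Deactivation only removes $step$-atoms, so acceptance must use the whole walk $\bar u_1,\dots,\bar u_r$. Hence $r\le n^k$, which fails for large $r$.

Any machine that does not halt therefore shows that PI is useful. Since halting is undecidable (Minsky, 1967), so is the bias shift problem. ■

## 6. Capabilities of PI under Changing Background Knowledge

**Proof of theorem 1:** If $\mathcal K$ is labelled wqo, so is every $\mathcal K^m$. Theorem 3 then gives (a) and (b), for all arities. If (c) fails, and $\mathcal K$ has arity at most two or is closed under deleting tuples, lemma 4 and theorem 5 refute both (a) and (b). Finally, (a) includes (d) as the case $m=0$. For a hereditary graph domain, (d) excludes long chains by theorem 2, and theorem 4 gives (c). ■

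**Example:** Let family trees be finite rooted trees. If they are described by *parent*, that relation counts along lines of descent, so PI is useful once attributes are allowed. If they are described by *ancestor* alone, they are labelled wqo by Kruskal's theorem (1960). Then no learning problem is rescued by new predicates, whatever the target and the attributes. □

The proof also characterizes labelled wqo graph classes: *they are exactly the classes without long chains.* One direction is theorem 4. For the other, the first two cases of lemma 4 turn long chains into a counting formula, which theorems 3 and 5 rule out in a labelled wqo class. This is a description by forbidden induced subgraphs, of the kind asked for by Duron et al. (2026).

Over hereditary graph domains, very simple inventions already decide the question of usefulness. If any number of new predicates of any arity helps with some learning problem, then a single linearly recursive predicate of arity at most four helps with a problem generated by (2).

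## 7. Conclusions

The assumption of fixed background knowledge in Stahl's theorem can be weakened to labelled well-quasi-ordering. For unary and binary relations with attributes, this condition is also necessary. Wherever it fails, PI is useful and the need for it is undecidable, although no function symbols are present.

Two extensions are not proved here. For arity three or more, we established necessity only for domains closed under deleting tuples. For general binary domains, our proof of necessity uses the complement and inequality facts in the background, and we give no characterization when only positive facts are available.

## Notes

1. Allowing goal clauses changes nothing. In theorem 3, treat the empty head as a nullary predicate of $P$. In a problem generated by a test program, every world has a negative example. A solution is therefore consistent with every $B(A)$, and its goal clauses can be dropped.
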